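# A mutual information threshold for the merging of Bayes and quasi-Bayes empirical Bayes procedures in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the $d$-dimensional Poisson compound decision problem, Favaro and Fortini proved that the empirical Bayes procedures based on the Dirichlet process and on Newton's algorithm merge, for fixed $d$, at a rate that does not involve $d$. We determine how many observations this merging requires as $d\to\infty$. The oracle prior is the $d$-fold product of a bounded density on a compact subinterval of $(0,\infty)$, and the base measure and initial guess have densities at least $e^{-O(d)}$. Let $I$ be the mutual information between one Poisson mean and its count. Take a learning rate $\alpha_n\asymp n^{-\gamma}$ with $0<\gamma<1$, and average over sample sizes between $e^{\rho d}$ and $2e^{\rho d}$. Then the Bayes procedure is consistent if $\rho>I$, whereas Newton's algorithm is Hellinger consistent if $\rho>I/\gamma$ and inconsistent if $\rho<I/\gamma$. Thus $I/\gamma$ is the exact threshold for Hellinger merging. If $I<\rho<J/\gamma$, where $J\le I$ is explicit and $J/I$ is near one for concentrated priors, the two plug-in rules differ by a constant per coordinate. We also construct two models such that no deterministic learning rate with $\alpha_n\le3/4$ and $\alpha_1\ge e^{-d}$ gives merging in both, at any sample size between a constant and $e^{cd}$.

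***Keywords:*** Dirichlet process prior; empirical Bayes; frequentist merging; high dimension; mutual information; Newton's algorithm

## 1 Introduction

### 1.1 Background and motivations

Let $\mathbf Y_1,\dots,\mathbf Y_n$ be vectors of $d$ conditionally independent Poisson counts, whose mean vectors are drawn independently from an unknown oracle prior $G^*$. An empirical Bayes procedure (Robbins, 1956) of $g$-modeling type estimates $G^*$ and uses the posterior mean under the estimate. The Bayesian estimate is the posterior expectation of the mixing distribution under a Dirichlet process prior (Ferguson, 1973; Lo, 1984). The quasi-Bayesian estimate (Favaro and Fortini, 2026a) comes from Newton's algorithm (Newton et al., 1998), a one-pass recursion with a learning rate $(\alpha_n)$.

Building on Martin and Tokdar (2009), Favaro and Fortini (2026b, Theorem 2.8) showed that the two procedures merge on a compact parameter space. For fixed $d$ and $\alpha_n\asymp n^{-\gamma}$ with $2/3<\gamma<1$, the squared Hellinger distance between the fitted marginals is $o_{\mathbb P}(n^{-(1-\gamma)})$. Up to a logarithmic factor, so is the squared distance between the plug-in rules. These rates are the same in every dimension, and they improve as $\gamma$ decreases. The authors recommend the recursion especially for multidimensional problems. This raises the question of whether their theorem has a version that is uniform in $d$, possibly with another learning rate.

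Earlier work treats the dimension as a computational obstacle for Newton's algorithm, because each step requires an integral (Fortini and Petrone, 2020; Dixit and Martin, 2022). Two other results are close to ours. Orseau et al. (2017) study the same recursion on $k$ fixed components, with a constant rate $\alpha$. Their bound on the excess cumulative logarithmic loss has leading terms $\alpha^{-1}\log k+\alpha kn$, so it is useful when $\alpha\ll1/k$. Chandra et al. (2023) show that, for fixed $n$ and $d\to\infty$, a Bayesian mixture posterior can concentrate on a single cluster or on $n$ singletons. We know of no earlier lower bound on the sample size that Newton's algorithm needs in growing dimension.

### 1.2 Preview of our contributions

We show that the dimension is also a statistical obstacle, even if every integral is computed exactly. We consider product oracle priors, under the compactness and density conditions of Assumption A below.

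The main result, Theorem 2.6, concerns $\alpha_n\asymp n^{-\gamma}$ with $\gamma<1$, and errors averaged over $n\in[N,2N)$. It shows that Hellinger merging sets in at
$$N=\exp\{(I/\gamma+o(1))\,d\},$$
although $\exp\{(I+o(1))d\}$ observations suffice for the Bayes procedure. The exponents $\gamma$ with the best fixed-dimensional guarantee are therefore the last to merge. In the range $I<\rho<J/\gamma$, where $N\approx e^{\rho d}$, the regret between the two rules has the largest possible order $d$. For every $\gamma<1$, this range is nonempty for sufficiently concentrated oracle priors.

The Hellinger lower bound comes from an entropy balance. Suppose the current marginal is accurate. A step of size $\alpha$ then removes about $\alpha Id$ nats of entropy from the mixing distribution by conditioning, and restores at most $\alpha\log(e/\alpha)$ by mixing. Accuracy cannot be sustained unless $\log(1/\alpha)$ is at least about $Id$.

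Section 3 treats subexponential sample sizes and general learning rates, including $1/(n+1)$. In a first example, Newton's algorithm starts at the oracle prior itself. Once $\sum_{i\le n}\alpha_i$ exceeds a constant multiple of $d$, its rule becomes nearly constant, while the Bayes rule stays nearly optimal. In a second example, with slow learning, the Bayes rule becomes nearly constant and Newton's does not. Together they cover every deterministic learning rate with $\alpha_i\le3/4$ and $\alpha_1\ge e^{-d}$.

### 1.3 Organization of the paper

Section 2 establishes the threshold, Section 3 gives the two examples, and Section 4 lists what remains open. The propositions are proved in Appendices A and B.

## 2 The merging threshold for Bayes and quasi-Bayes empirical Bayes procedures

### 2.1 The high-dimensional setting

Let $q_\theta$ be the Poisson mass function with mean $\theta$, and put $q_{\boldsymbol\theta}(\mathbf y)=\prod_{\ell\le d}q_{\theta_\ell}(y_\ell)$. Let $\boldsymbol\Theta=[h_0,h]^d$ with $0<h_0<h<\infty$. A probability measure $G$ on $\boldsymbol\Theta$ has marginal $p_G=\int q_{\boldsymbol\theta}\,G(d\boldsymbol\theta)$, posterior $G(\cdot\mid\mathbf y)$ and posterior mean $\hat{\boldsymbol\theta}_G(\mathbf y)$. Robbins' formula reads
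$$\hat\theta_{G,\ell}(\mathbf y)=(y_\ell+1)\,p_G(\mathbf y+\mathbf e_\ell)/p_G(\mathbf y).\tag{1}$$

The observations are i.i.d. from $p^*=p_{G^*}$. We write $H$ for the base measure of the Dirichlet process and $G_0$ for the initial guess in Newton's algorithm.

**Assumption A.** The oracle prior is $G^*=F^{\otimes d}$, where $F$ has a Lebesgue density at most $b$ on $[h_0,h]$. The measures $H$ and $G_0$ have Lebesgue densities at least $b^{-d}$ on $\boldsymbol\Theta$. Here $h_0$, $h$, $F$ and $b\ge1$ do not depend on $d$.

For instance, $H$ and $G_0$ may be uniform. Unless stated otherwise, constants may depend on $h_0,h,F,b$ and on the parameters fixed in a statement, but never on $d$ or $n$. The values of $c,C>0$ may change from line to line.

We use $d_{\mathrm H}^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$ and $d_{\mathrm{TV}}(p,p')=\frac12\|p-p'\|_1$. Thus $d_{\mathrm{TV}}\le d_{\mathrm H}$ and $d_{\mathrm H}^2\le\mathrm{KL}$. Following Favaro and Fortini (2026b), set
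$$\mathrm{Regret}(G,G';G^*)=\sum_{\mathbf y}\|\hat{\boldsymbol\theta}_G(\mathbf y)-\hat{\boldsymbol\theta}_{G'}(\mathbf y)\|^2p^*(\mathbf y),$$
and $\mathrm{Regret}(G,G^*)=\mathrm{Regret}(G,G^*;G^*)$. Both are at most $h^2d$.

Let $\mu$ be the mean of $F$. For $Y\sim p_F$, define
$$\chi(\xi)=\log\mathbb E e^{\xi(Y-\mu)},\qquad\Lambda(x)=\sup_{\xi\in\mathbb R}\{\xi(x-\mu)-\chi(\xi)\}.$$
The two constants in our results are
$$I=\int\mathrm{KL}(q_\theta,p_F)\,F(d\theta),\qquad J=\int\Lambda(\theta)\,F(d\theta).$$
Finally, for $\rho>0$ and random variables $(X_n)$, put
$$N=\lceil e^{\rho d}\rceil,\qquad\mathrm{Av}_\rho[X_n]=\frac1N\sum_{n=N}^{2N-1}\mathbb EX_n.$$

### 2.2 Bayes empirical Bayes

Give the mixing distribution the prior $\Pi=\mathrm{DP}(1,H)$. Let $G_n^{\mathrm B}=\int G\,\Pi(dG\mid\mathbf Y_{1:n})$, and let $p_n^{\mathrm B}$ be its marginal.

**Proposition 2.1.** *Under Assumption A, if $\rho>I$, then for all large $d$*
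$$\mathrm{Av}_\rho\big[d_{\mathrm H}^2(p_n^{\mathrm B},p^*)+\mathrm{Regret}(G_n^{\mathrm B},G^*)\big]\le e^{-cd}.$$

This is the benchmark for our lower bounds. Its proof, in Appendix A.2, combines two classical ideas: the cumulative risk bound for Bayes predictors (Barron, 1998) and soft covering (Wyner, 1975; Han and Verdú, 1993).

### 2.3 Quasi-Bayes empirical Bayes

A learning rate is a deterministic sequence $(\alpha_n)$ in $(0,1)$. Newton's algorithm starts from $G_0^{\mathrm Q}=G_0$ and sets
$$G_n^{\mathrm Q}=(1-\alpha_n)G_{n-1}^{\mathrm Q}+\alpha_nG_{n-1}^{\mathrm Q}(\cdot\mid\mathbf Y_n).\tag{2}$$
Let $p_n^{\mathrm Q}$ be the marginal of $G_n^{\mathrm Q}$, and let $t_n=\sum_{i\le n}\alpha_i$. When we write $\alpha_n\asymp n^{-\gamma}$, the sequence is fixed and constants may depend on it. Otherwise it may vary with $d$, and the constants are uniform over it.

**Proposition 2.2.** *Let $G^*$ be as in Assumption A, and fix $0<r<I$. There are $\varepsilon,M,d_0>0$ with the following property. Let $d\ge d_0$, let $G_0$ be any probability measure on $\boldsymbol\Theta$, and let $\mathcal W$ be a finite interval of nonnegative integers such that*
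$$\min_{n\in\mathcal W}\alpha_{n+1}\ge e^{-rd},\qquad\sum_{n\in\mathcal W}\alpha_{n+1}\ge M.$$
*Then*
$$\sum_{n\in\mathcal W}\alpha_{n+1}\,\mathbb E\,d_{\mathrm H}^2(p_n^{\mathrm Q},p^*)\ge\varepsilon\sum_{n\in\mathcal W}\alpha_{n+1}.$$

See Appendix A.3 for the proof. The bound holds however many observations precede $\mathcal W$. It allows $G_0=G^*$, and it also allows discrete $G_0$, as in implementations on a fixed grid. The next proposition shows that the constant $I$ cannot be increased.

**Proposition 2.3.** *Under Assumption A, let $\alpha_n\asymp n^{-\gamma}$ with $0<\gamma<1$. If $\rho>I/\gamma$, then for all large $d$*
$$\mathrm{Av}_\rho\big[d_{\mathrm H}^2(p_n^{\mathrm Q},p^*)+\mathrm{Regret}(G_n^{\mathrm Q},G^*)\big]\le e^{-cd}.$$

The proof is in Appendix A.4. It uses the potential $\mathrm{KL}(G^*,G_n^{\mathrm Q})$, as do Tokdar et al. (2009) and Martin and Tokdar (2009), with the likelihood ratio truncated near $e^{Id}$.

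In high dimension an inaccurate marginal can still give an accurate rule, so a regret lower bound needs a separate argument. Put $\boldsymbol\mu=(\mu,\dots,\mu)$ and
$$D(G)=\frac1d\sum_{\mathbf y}\|\hat{\boldsymbol\theta}_G(\mathbf y)-\boldsymbol\mu\|^2p^*(\mathbf y).$$
If $D(G)$ is small, the rule nearly ignores the observation.

**Proposition 2.4.** *Under Assumption A, fix $\rho,\delta>0$ and $0<r<J$. There are $\varepsilon,M,d_0>0$ such that, if $d\ge d_0$, $n\le e^{\rho d}$ and $t_n\ge Md$, the following hold with probability at least $1-e^{-d}$.*

*a) If $n/t_n\le e^{rd}$, then $\mathrm{Regret}(G_n^{\mathrm Q},G^*)\ge\varepsilon d$.*

*b) $D(G_n^{\mathrm Q})\le Cd^{-1}\log(n/t_n)+\delta$, where $C$ depends only on $h_0,h,F$.*

This statement applies to each individual $n$. The proof, in Appendix A.5, shows that $G_n^{\mathrm Q}$ concentrates near averages of subsamples of size at least a constant times $t_n/d$. Large deviations limit how far any such average can be from $\boldsymbol\mu$.

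### 2.4 Merging of Bayes and quasi-Bayes empirical Bayes

We first compare $I$ and $J$. Write $\kappa(x,x')=\mathrm{KL}(q_x,q_{x'})=x\log(x/x')-x+x'$, which satisfies
$$\frac{(x-x')^2}{2\max(x,x')}\le\kappa(x,x')\le\frac{(x-x')^2}{x'}.\tag{3}$$

**Lemma 2.5.** *We have $0<J\le I$. If $F$ is supported on $[h^*-w,h^*]$, then*
$$J\ge\Big(1-\frac{w^2h^*}{4\mu^2}\Big)I.$$

*Proof.* The variational formula for the Kullback–Leibler divergence gives $\Lambda(\theta)\le\mathrm{KL}(q_\theta,p_F)$, so $J\le I$. Since $\Lambda$ vanishes only at $\mu$, we have $J>0$.

Hoeffding's lemma gives $\chi(\xi)\le\mu(e^\xi-1-\xi)+w^2(e^\xi-1)^2/8$. Taking $e^\xi=\theta/\mu$ and using (3), we get for $\theta\le h^*$
$$\Lambda(\theta)\ge\kappa(\theta,\mu)-\frac{w^2(\theta-\mu)^2}{8\mu^2}\ge\Big(1-\frac{w^2h^*}{4\mu^2}\Big)\kappa(\theta,\mu).$$
The claim is trivial if the last factor in parentheses is negative. Otherwise it follows from $\int\kappa(\theta,\mu)F(d\theta)=I+\mathrm{KL}(p_F,q_\mu)\ge I$. ∎

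**Theorem 2.6.** *Under Assumption A, let $\alpha_n\asymp n^{-\gamma}$ with $0<\gamma<1$, and fix $\rho$. There is $c>0$ such that the following hold for all large $d$.*

*a) If $\rho>I/\gamma$, then*
$$\mathrm{Av}_\rho\big[d_{\mathrm H}^2(p_n^{\mathrm Q},p_n^{\mathrm B})+\mathrm{Regret}(G_n^{\mathrm Q},G_n^{\mathrm B};G^*)\big]\le e^{-cd}.$$

*b) If $I<\rho<I/\gamma$, then*
$$\mathrm{Av}_\rho\big[d_{\mathrm H}^2(p_n^{\mathrm Q},p_n^{\mathrm B})\big]\ge c.$$

*c) If $I<\rho<J/\gamma$, then*
$$\mathrm{Av}_\rho\big[\mathrm{Regret}(G_n^{\mathrm Q},G_n^{\mathrm B};G^*)\big]\ge cd.$$

*With $p^*$ and $G^*$ in place of $p_n^{\mathrm B}$ and $G_n^{\mathrm B}$, the condition $\rho>I$ in b) and c) can be weakened to $\rho>0$.*

*Proof.* Part a) follows from Propositions 2.1 and 2.3 and the triangle inequality.

If $0<\rho<I/\gamma$, apply Proposition 2.2 with $\gamma\rho<r<I$ and $\mathcal W=\{N,\dots,2N-1\}$. The weights on $\mathcal W$ are all of order $N^{-\gamma}$, and their sum diverges with $d$. Hence $\mathrm{Av}_\rho[d_{\mathrm H}^2(p_n^{\mathrm Q},p^*)]\ge c$.

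If $0<\rho<J/\gamma$, then $t_n\asymp N^{1-\gamma}$ and $n/t_n\asymp e^{\gamma\rho d}$ on $\mathcal W$. Apply Proposition 2.4a with $\gamma\rho<r<J$ and with $\rho+1$ in place of $\rho$. This gives $\mathrm{Av}_\rho[\mathrm{Regret}(G_n^{\mathrm Q},G^*)]\ge cd$.

When also $\rho>I$, Proposition 2.1 and the inequality $\|u-v\|^2\ge\frac12\|u\|^2-\|v\|^2$ give b) and c). ∎

If $F$ is uniform on $[a,a+1]$, Lemma 2.5 gives $J/I\ge1-(a+1)/(2a+1)^2$. So for every $\gamma<1$, the range in c) is nonempty for large $a$, and it covers a fraction of the range in b) that tends to one.

Theorem 2.6 also limits any non-asymptotic form of the fixed-dimensional merging theorem. A bound $\mathbb E\,d_{\mathrm H}^2(p_n^{\mathrm Q},p_n^{\mathrm B})\le C_d\,n^{-(1-\gamma)}$ that holds for all $n$ must have
$$\liminf_{d\to\infty}d^{-1}\log C_d\ge(1-\gamma)I/\gamma.$$

## 3 Illustrations at subexponential sample sizes

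In both examples, $G_0=H$ is a product measure with a continuous positive density. The two procedures therefore start from the same prior information.

### 3.1 A correct prior guess

**Proposition 3.1.** *Let $F$ have a continuous positive density on $[h_0,h]$, and let $G_0=H=G^*=F^{\otimes d}$.*

*a) There is $c>0$ such that $\mathbb E\,\mathrm{Regret}(G_n^{\mathrm B},G^*)\le e^{-cd}$ for all large $d$ and all $n\le e^{cd}$. The same holds for $G_n^{\mathrm Q}$ if also $\max_{i\le n}\alpha_i\le3/4$ and $t_n\le cd$.*

*b) For every $\delta>0$ there are $M,c'>0$ such that $\mathbb ED(G_n^{\mathrm Q})\le\delta$ for all large $d$, whenever $n\le e^{c'd}$ and $t_n\ge Md$.*

See Appendix B.1 for the proof. The oracle rule has $D(G^*)=\mathrm{Var}\,\hat\theta_F(Y)$. This does not depend on $d$, and it is positive because $\mathrm{Cov}(\hat\theta_F(Y),Y)$ equals the variance of $F$.

Take $\alpha_n=(1+n)^{-\gamma}$ with $1/2<\gamma<1$. The two rules agree, with negligible regret, for $n\le c\,d^{1/(1-\gamma)}$. For $C\,d^{1/(1-\gamma)}\le n\le e^{cd}$, Newton's rule has regret of order $d$, while the Bayes regret is still exponentially small. By Theorem 2.6a they agree again, on average, beyond $e^{(I/\gamma+o(1))d}$.

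### 3.2 A misplaced prior guess

**Proposition 3.2.** *For every $M>0$ there are $h_0,h$, a uniform distribution $F$ on a subinterval of $[h_0,h]$, and a distribution $H_1$ with a continuous positive density on $[h_0,h]$, such that the following hold. Let $G^*=F^{\otimes d}$ and $G_0=H=H_1^{\otimes d}$. For all $d,n\ge1$:*

*a) $\mathbb ED(G_n^{\mathrm B})\le C(d^{-1}+n^{-1})\log(n+1)$.*

*b) $\mathbb ED(G_n^{\mathrm Q})\ge1$ whenever $\max_{i\le n}\alpha_i\le3/4$, $\alpha_1\ge e^{-d}$ and $t_n\le Md$.*

See Appendix B.2 for the proof. Most of the mass of $H_1$ lies far from the data, so the Dirichlet process pays heavily for each new cluster. Newton's algorithm instead keeps the posterior given $\mathbf Y_1$ as a component, and can reuse it for every later observation. The Bayesian behavior in these two examples parallels the two degeneracies found by Chandra et al. (2023).

### 3.3 General learning rates

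**Theorem 3.3.** *There are two models satisfying Assumption A, each with $G_0=H$, and constants $\varepsilon,c,n_0,d_0>0$, with the following property. Let $d\ge d_0$ and $n_0\le n\le e^{cd}$. Use the same learning rate in both models, with $\max_{i\le n}\alpha_i\le3/4$ and $\alpha_1\ge e^{-d}$. It may depend on $d$ and $n$. Then in at least one of the two models*
$$\mathbb E\,\mathrm{Regret}(G_n^{\mathrm Q},G_n^{\mathrm B};G^*)\ge\varepsilon d.$$

*Proof.* The first model is that of Proposition 3.1, with $F$ uniform on $[1,2]$. Let $\sigma^2=D(G^*)$ in this model, and take $M$ from Proposition 3.1b with $\delta=\sigma^2/4$. The second model is that of Proposition 3.2 for this $M$. By Minkowski's inequality,
$$\big\{d^{-1}\mathbb E\,\mathrm{Regret}(G_n^{\mathrm Q},G_n^{\mathrm B};G^*)\big\}^{1/2}\ge\big|\{\mathbb ED(G_n^{\mathrm Q})\}^{1/2}-\{\mathbb ED(G_n^{\mathrm B})\}^{1/2}\big|.$$
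Choose $c$ small and $n_0,d_0$ large. If $t_n\ge Md$, the right side is at least $\sigma/4$ in the first model. If $t_n<Md$, it is at least $1/2$ in the second. ∎

## 4 Concluding remarks

The threshold $I/\gamma$ is exact for the Hellinger distance. For the regret, our bounds leave open the range $\max(I,J/\gamma)\le\rho\le I/\gamma$. By Lemma 2.5, the relative size of this gap vanishes for concentrated priors. Theorem 2.6 also averages over a window of sample sizes, and we have not proved it for each individual $n$.

Theorem 3.3 covers $\alpha_n=1/(n+1)$ up to $n=e^{cd}$. We do not know whether this learning rate merges with the Bayes procedure for every $\rho>I$. Nor do we claim that $\rho>I$ is necessary for the consistency of the Bayes procedure.

Finally, our results concern procedures that estimate a joint mixing distribution on $\boldsymbol\Theta$. If the coordinates were known to be independent, one could treat them separately and avoid exponential sample sizes. The lower bounds show that a product initial guess does not give the joint recursion this benefit.

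## Appendix A. Proofs: the merging threshold

### A.1 Auxiliary lemmas

Write $|\mathbf y|=\sum_\ell y_\ell$ and $z(\boldsymbol\theta,\mathbf y)=q_{\boldsymbol\theta}(\mathbf y)/p^*(\mathbf y)$. On $\boldsymbol\Theta$ we have $q_{\boldsymbol\theta}(\mathbf y)/q_{\boldsymbol\theta'}(\mathbf y)\le e^{hd}(h/h_0)^{|\mathbf y|}$. Hence, for all $G$ and $G'$, including point masses,
$$p_{G'}(\mathbf y)/p_G(\mathbf y)\le e^{C(d+|\mathbf y|)}.\tag{A.1}$$

If $\boldsymbol\theta\sim G^*$ and $\mathbf Y\sim q_{\boldsymbol\theta}$, then $\log z$ is a sum of $d$ i.i.d. terms with mean $I$ and finite exponential moments. Chernoff's inequality gives, for each $\delta>0$,
$$\epsilon_d:=\int\sum_{\mathbf y}q_{\boldsymbol\theta}(\mathbf y)\,\mathbf 1\{z>e^{(I+\delta)d}\}\,G^*(d\boldsymbol\theta)\le e^{-cd}.\tag{A.2}$$

**Lemma A.1.** *For every $G$ on $\boldsymbol\Theta$, both $\mathrm{Regret}(G,G^*)$ and $\mathrm{KL}(p^*,p_G)$ are at most $Cd\,\|p_G-p^*\|_1^{1/2}$.*

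*Proof.* Put $\Delta=p_G-p^*$. By (1),
$$(\hat\theta_{G,\ell}-\hat\theta_{G^*,\ell})(\mathbf y)\,p^*(\mathbf y)=(y_\ell+1)\Delta(\mathbf y+\mathbf e_\ell)-\hat\theta_{G,\ell}(\mathbf y)\Delta(\mathbf y).$$
By Cauchy–Schwarz, the absolute values sum to at most $\{2(h+h^2)\|\Delta\|_1\}^{1/2}+h\|\Delta\|_1$. Since $|\hat\theta_{G,\ell}-\hat\theta_{G^*,\ell}|\le h$, the regret bound follows by summing over $\ell$.

For $u\ge1$ we have $\log u\le(1-1/u)(1+\log u)$. With (A.1), this gives
$$\mathrm{KL}(p^*,p_G)\le\sum_{\mathbf y}(p^*-p_G)_+(\mathbf y)\,\{1+C(d+|\mathbf y|)\}.$$
Apply Cauchy–Schwarz, using $(p^*-p_G)_+\le p^*$. ∎

**Lemma A.2.** *The function $\Lambda$ is convex, with minimum $\Lambda(\mu)=0$. On $[h_0,h]$ it is Lipschitz and satisfies $\Lambda(x)\ge c(x-\mu)^2$. If $\bar Y$ is the mean of $s$ independent draws from $p_F$, then*
$$\mathbb Ee^{\beta s\Lambda(\bar Y)}\le\frac{1+\beta}{1-\beta},\qquad0<\beta<1.$$

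*Proof.* Convexity and $\Lambda\ge\Lambda(\mu)=0$ follow from the definition and $\chi\ge0$. Since $\Lambda(x)\le\mathrm{KL}(q_x,p_F)<\infty$ for $x>0$, the function is Lipschitz on $[h_0,h]$. For some $C\ge h$ we have $\chi(\xi)\le C\xi^2$ on $[-1,1]$, and $\xi=(x-\mu)/(2C)$ gives the quadratic bound. Chernoff's inequality on each side of $\mu$ gives $\mathbb P(s\Lambda(\bar Y)\ge u)\le2e^{-u}$. Integrating this tail proves the last claim. ∎

Split $[h_0,h]$ into $k$ equal intervals, and hence $\boldsymbol\Theta$ into $k^d$ cubes. Let $[\boldsymbol\theta]$ be the center of the cube containing $\boldsymbol\theta$. For $\boldsymbol\theta\sim G$ and $\mathbf Y\sim q_{\boldsymbol\theta}$, let $\mathcal S(G)\in[0,d\log k]$ be the Shannon entropy of $[\boldsymbol\theta]$. Let
$$\mathcal I(G)=\mathcal S(G)-\sum_{\mathbf y}p_G(\mathbf y)\,\mathcal S(G(\cdot\mid\mathbf y))\ge0$$
be the mutual information between $[\boldsymbol\theta]$ and $\mathbf Y$.

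**Lemma A.3.** *For $0<\delta<I$ there are $k\ge2$, $\eta>0$ and $d_0$ such that, for $d\ge d_0$, every $G$ with $d_{\mathrm{TV}}(p_G,p^*)\le\eta$ has $\mathcal I(G)\ge(I-\delta)d$.*

*Proof.* Let $\mathsf e(\theta)$ and $\mathsf e_F$ be the entropies of $q_\theta$ and $p_F$. Then $I=\mathsf e_F-\int\mathsf e\,dF$ and $\mathcal I(G)=\mathrm{Ent}(\mathbf Y)-\mathrm{Ent}(\mathbf Y\mid[\boldsymbol\theta])$.

Let $\bar G$ be the average of the $d$ coordinate marginals of $G$. By Gibbs' inequality and (3),
$$\mathrm{Ent}(\mathbf Y\mid[\boldsymbol\theta])\le-\mathbb E\log q_{[\boldsymbol\theta]}(\mathbf Y)\le d\int\mathsf e\,d\bar G+\frac{dh^2}{k^2h_0}.$$
We have $d_{\mathrm{TV}}(p_{\bar G},p_F)\le\eta$. The map $\nu\mapsto p_\nu$ is continuous from the weakly compact set of probability measures on $[h_0,h]$ into $\ell^1$. It is injective, since the numbers $y!\,p_\nu(y)$ are the moments of $e^{-\theta}\nu(d\theta)$. Its inverse is therefore continuous. As $\mathsf e$ is continuous, for small $\eta$ and large $k$ the last display is at most $d(\int\mathsf e\,dF+\delta/2)$.

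By the law of large numbers, the set $\{p^*\le e^{-(\mathsf e_F-\delta/4)d}\}$ has $p^*$-probability at least $1-\eta$ for large $d$. Its $p_G$-probability is then at least $1-2\eta$. The set $\{p_G>2p^*\}$ has $p_G$-probability at most $2\eta$. Since $-\log p_G\ge0$,
$$\mathrm{Ent}(\mathbf Y)\ge(1-4\eta)\{(\mathsf e_F-\delta/4)d-\log2\}\ge(\mathsf e_F-\delta/2)d$$
for small $\eta$ and large $d$. Subtracting the two bounds proves the lemma. ∎

Define a probability measure on $[h_0,h]$ by
$$\nu_G=\frac1d\sum_{\ell=1}^d\sum_{\mathbf y}p^*(\mathbf y)\,G(\theta_\ell\in\cdot\mid\mathbf y).$$
Note that $\nu_{G^*}=F$.

**Lemma A.4.** *For every $\delta>0$ there is $C_\delta$ such that, for all $d$ and $G$,*
$$\int\Lambda\,d\nu_G\ge J-\delta-C_\delta\{\mathrm{Regret}(G,G^*)/d\}^{1/2}.$$

*Proof.* By Weierstrass' theorem, it suffices to bound the difference between the $j$-th moments of $\nu_G$ and $F$ by $C_j\{\mathrm{Regret}(G,G^*)/d\}^{1/2}$. The form of the Poisson kernel gives
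$$\int\theta_\ell^j\,G(d\boldsymbol\theta\mid\mathbf y)=\prod_{i=0}^{j-1}\hat\theta_{G,\ell}(\mathbf y+i\mathbf e_\ell).$$
Put $f_\ell=|\hat\theta_{G,\ell}-\hat\theta_{G^*,\ell}|$. The products for $G$ and $G^*$ differ by at most $h^{j-1}\sum_{i<j}f_\ell(\mathbf y+i\mathbf e_\ell)$. By (1), $p^*(\mathbf y)/p^*(\mathbf y+i\mathbf e_\ell)\le\{(y_\ell+i)/h_0\}^i$, whose $p^*$-expectation is bounded uniformly in $d$. Cauchy–Schwarz now gives
$$\sum_{\mathbf y}p^*(\mathbf y)f_\ell(\mathbf y+i\mathbf e_\ell)\le C_i\Big\{\sum_{\mathbf y}p^*(\mathbf y)f_\ell(\mathbf y)^2\Big\}^{1/2}.$$
Average over $\ell$ and use Jensen's inequality. ∎

### A.2 Proof of Proposition 2.1

Let $\delta=(\rho-I)/3$, $Z=e^{(I+\delta)d}$ and $k=\lceil e^{(I+2\delta)d}\rceil$. For points $\boldsymbol\vartheta_1,\dots,\boldsymbol\vartheta_k$ in $\boldsymbol\Theta$, let $\tilde p=k^{-1}\sum_jq_{\boldsymbol\vartheta_j}$.

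First let the points be i.i.d. from $G^*$. Split each $z(\boldsymbol\vartheta_j,\mathbf y)$ according to whether it exceeds $Z$. The part not exceeding $Z$ has variance at most $Z$, because $\int z\,dG^*=1$. With (A.2),
$$\mathbb E\|\tilde p-p^*\|_1\le\sqrt{Z/k}+2\epsilon_d.$$
So, for large $d$, $\|\tilde p-p^*\|_1\le e^{-cd}$ with probability at least $1/2$. Since $dG^*/dH\le b^{2d}$, this event has probability at least $b^{-2dk}/2$ when the points are i.i.d. from $H$.

By Sethuraman (1994), a draw from $\Pi$ can be written as $G=\sum_jW_j\delta_{\boldsymbol\vartheta_j}$, with $W_j=V_j\prod_{i<j}(1-V_i)$. The $V_j$ are uniform on $[0,1]$, the $\boldsymbol\vartheta_j$ have law $H$, and all are independent. Put $v_j=1/(k-j+1)$. The event that $V_j\in[(1-e^{-d})v_j,v_j]$ for all $j\le k$ has probability at least $(e^{-d}/k)^k$. On it, $W_j\ge(1-e^{-d})/k$ for $j\le k$, so $\|p_G-\tilde p\|_1\le2e^{-d}$.

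By Lemma A.1, there is therefore a set $\mathcal B$ of mixing distributions with
$$\sup_{G\in\mathcal B}\mathrm{KL}(p^*,p_G)\le e^{-cd},\qquad-\log\Pi(\mathcal B)\le Cdk.$$
The $p_n^{\mathrm B}$ are the successive Bayes predictive distributions. The chain rule and Jensen's inequality give
$$\sum_{n=0}^{2N-1}\mathbb E\,\mathrm{KL}(p^*,p_n^{\mathrm B})=-\mathbb E\log\int\prod_{i=1}^{2N}\frac{p_G(\mathbf Y_i)}{p^*(\mathbf Y_i)}\,\Pi(dG)\le Cdk+2Ne^{-cd}.$$
Dividing by $N$ proves the Hellinger bound. The regret bound follows from Lemma A.1 and Jensen's inequality. ∎

### A.3 Proof of Proposition 2.2

Put $\delta=(I-r)/4$, and take $k$ and $\eta$ from Lemma A.3. Write $G_n=G_n^{\mathrm Q}$, $\alpha=\alpha_{n+1}$ and $\tau_n=d_{\mathrm{TV}}(p_n^{\mathrm Q},p^*)$.

The entropy of a two-component mixture exceeds the weighted average of the component entropies by at most the entropy of the weights. For weights $(1-\alpha,\alpha)$, that entropy is at most $\alpha\log(e/\alpha)$. Thus (2) gives
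$$\mathcal S(G_{n+1})\le(1-\alpha)\mathcal S(G_n)+\alpha\,\mathcal S(G_n(\cdot\mid\mathbf Y_{n+1}))+\alpha\log(e/\alpha).$$
The new observation has law $p^*$. Replacing that law by $p_n^{\mathrm Q}$ changes the expected posterior entropy by at most $\tau_nd\log k$. Therefore
$$\mathbb E[\mathcal S(G_{n+1})\mid\mathbf Y_{1:n}]-\mathcal S(G_n)\le\alpha\{\log(e/\alpha)-\mathcal I(G_n)+\tau_nd\log k\}.\tag{A.3}$$

Lemma A.3 and $\mathcal I\ge0$ imply $\mathcal I(G_n)\ge(I-\delta)d-Id\,\tau_n/\eta$, whatever the value of $\tau_n$. For $n\in\mathcal W$ and $d\ge1/\delta$, we also have $\log(e/\alpha)\le(r+\delta)d$. With $K=I/\eta+\log k$, it follows that
$$\mathbb E\mathcal S(G_{n+1})-\mathbb E\mathcal S(G_n)\le\alpha_{n+1}\,d\,(K\,\mathbb E\tau_n-2\delta).$$

Sum over $\mathcal W$, and let $T=\sum_{n\in\mathcal W}\alpha_{n+1}$. The left side sums to at least $-d\log k$. If $T\ge M:=\delta^{-1}\log k$, then
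$$\sum_{n\in\mathcal W}\alpha_{n+1}\mathbb E\tau_n\ge\delta T/K.$$
Since $d_{\mathrm H}\ge d_{\mathrm{TV}}$, Jensen's inequality proves the claim with $\varepsilon=(\delta/K)^2$. ∎

### A.4 Proof of Proposition 2.3

Let $\delta=(\gamma\rho-I)/3$, $Z=e^{(I+\delta)d}$ and $n_1=\lceil e^{(I+2\delta)d/\gamma}\rceil$. For large $d$ we have $n_1/N\le e^{-cd}$, and $\alpha_{n+1}Z\le e^{-cd}$ for $n\ge n_1$.

Put $K_n=\mathrm{KL}(G^*,G_n^{\mathrm Q})\ge0$, so that $K_0\le2d\log b$. With $\alpha=\alpha_{n+1}$ and $L=p^*/p_n^{\mathrm Q}$,
$$K_n-K_{n+1}=\int\log\{1-\alpha+\alpha L(\mathbf Y_{n+1})\,z(\boldsymbol\theta,\mathbf Y_{n+1})\}\,G^*(d\boldsymbol\theta).$$
This is integrable by (A.1), and it is always at least $\log(1-\alpha)$.

Now let $n\ge n_1$, and put $L'=\min(L,4)$ and $z'=z\mathbf 1\{z\le Z\}$. The integrand is at least
$$\log(1-\alpha)+\log(1+\alpha L'z')\ge-\alpha-\alpha^2+\alpha L'z'(1-4\alpha Z).$$
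Under $G^*\otimes p^*$, the mean of $L'z'$ lies between $\sum p^*L'-4\epsilon_d$ and $4$. Also $\sum p^*/L=1$, so
$$\sum p^*L'-1=\sum p^*(L'-2+1/L)\ge\sum p^*(1-L^{-1/2})^2=d_{\mathrm H}^2(p_n^{\mathrm Q},p^*).$$
The inequality holds pointwise. For $L\le4$ we have $L-2+1/L=(1-L^{-1/2})^2(1+L^{1/2})^2$, and for $L>4$ we have $L'-2+1/L>2$. Hence
$$\mathbb E(K_n-K_{n+1})\ge\alpha_{n+1}\{\mathbb E\,d_{\mathrm H}^2(p_n^{\mathrm Q},p^*)-e^{-cd}\},\qquad n\ge n_1.$$

Sum over $0\le n<2N$, using the bound $\log(1-\alpha)$ for $n<n_1$. This gives
$$\sum_{n=N}^{2N-1}\alpha_{n+1}\mathbb E\,d_{\mathrm H}^2(p_n^{\mathrm Q},p^*)\le C\big(d+n_1^{1-\gamma}+e^{-cd}N^{1-\gamma}\big).$$
The weights on the left are at least $cN^{-\gamma}$, which proves the Hellinger bound. Lemma A.1 and Jensen's inequality give the regret bound. ∎

### A.5 Proof of Proposition 2.4

Put $r_n=d^{-1}\log(n/t_n)$, which lies in $[0,\rho]$ if $M\ge1$. We show that for every $\zeta>0$ there are $M$ and $d_0$ such that, under the stated conditions,
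$$\int\Lambda\,d\nu_{G_n^{\mathrm Q}}\le r_n+\zeta\tag{A.4}$$
with probability at least $1-e^{-d}$.

This suffices. Part a) follows from Lemma A.4, with its tolerance and $\zeta$ both at most $(J-r)/3$. Part b) follows for small $\zeta$, because Jensen's inequality and Lemma A.2 give $D(G)\le\int(\theta-\mu)^2d\nu_G\le C\int\Lambda\,d\nu_G$.

Let $A=\rho+2+2h$. Then $\mathbb P(|\mathbf Y_1|>Ad)\le e^{-(\rho+2)d}$. Outside an event of probability $e^{-2d}$, we may therefore assume that $|\mathbf Y_i|\le Ad$ for all $i\le n$. By (A.1), there is $B\ge1$ such that
$$q_{\boldsymbol\theta}(\mathbf y)/p_G(\mathbf y)\le e^{Bd}\quad\text{for all }\boldsymbol\theta,\ G\text{ and }|\mathbf y|\le Ad.\tag{A.5}$$

*Step 1: small subsamples have negligible weight.* Iterating (2) and multiplying out,
$$G_n^{\mathrm Q}(d\boldsymbol\theta)=\prod_{i=1}^n\Big\{1-\alpha_i+\alpha_i\frac{q_{\boldsymbol\theta}(\mathbf Y_i)}{p_{i-1}^{\mathrm Q}(\mathbf Y_i)}\Big\}G_0(d\boldsymbol\theta)=\sum_{S\subseteq\{1,\dots,n\}}w_S\,G_0(d\boldsymbol\theta\mid\mathbf Y_S).\tag{A.6}$$
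Here $G_0(d\boldsymbol\theta\mid\mathbf Y_S)\propto\prod_{i\in S}q_{\boldsymbol\theta}(\mathbf Y_i)\,G_0(d\boldsymbol\theta)$, and the weights $w_S\ge0$ sum to one. By (A.5),
$$w_S\le e^{Bd|S|}\prod_{i\in S}\alpha_i\prod_{i\notin S}(1-\alpha_i).$$

Put $s_0=t_n/(8Bd)\ge M/(8B)$. If $|S|<s_0$, then $e^{Bd|S|}\le e^{t_n/4}2^{-|S|}$. Consequently
$$\sum_{|S|<s_0}w_S\le e^{t_n/4}\prod_{i=1}^n(1-\alpha_i/2)\le e^{-t_n/4}\le e^{-2Bd}$$
when $M\ge8B$.

*Step 2: averages of large subsamples.* Put $\Lambda_d(\mathbf x)=d^{-1}\sum_\ell\Lambda(x_\ell)$, and let $\bar{\mathbf Y}_S$ be the average of the observations in $S$. For $s\ge s_0$ and large $d$,
$$\binom ns\le(en/s_0)^s=(8eBd)^se^{r_nds}\le e^{(r_n+\zeta/8)ds}.$$
Choose $\beta\in(0,1)$ with $(1-\beta)(\rho+\zeta)\le\zeta/8$. The coordinates are independent, so Lemma A.2 gives, for $|S|=s$,
$$\mathbb P\{\Lambda_d(\bar{\mathbf Y}_S)>r_n+\zeta/2\}\le\Big(\frac2{1-\beta}\Big)^de^{-(r_n+3\zeta/8)ds}.$$
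The sum of these probabilities over all $|S|\ge s_0$ is at most $\{2/(1-\beta)\}^d\sum_{s\ge s_0}e^{-\zeta ds/4}$. This is at most $e^{-2d}$ for large $M$. We may thus assume that $\Lambda_d(\bar{\mathbf Y}_S)\le r_n+\zeta/2$ whenever $|S|\ge s_0$.

*Step 3: concentration of the components.* Fix $S$ with $|S|=s\ge s_0$. Let $\mathbf x$ be the coordinatewise projection of $\bar{\mathbf Y}_S$ onto $\boldsymbol\Theta$. Since $\Lambda$ is convex with minimum at $\mu\in[h_0,h]$, we have $\Lambda_d(\mathbf x)\le\Lambda_d(\bar{\mathbf Y}_S)$.

Up to a constant, the log-likelihood of $\mathbf Y_S$ is $s\,l(\boldsymbol\theta)$, where $l(\boldsymbol\theta)=\sum_\ell(\bar Y_{S,\ell}\log\theta_\ell-\theta_\ell)$. On $\boldsymbol\Theta$,
$$l(\mathbf x)-l(\boldsymbol\theta)=\sum_\ell\{\kappa(x_\ell,\theta_\ell)+(\bar Y_{S,\ell}-x_\ell)\log(x_\ell/\theta_\ell)\}\ge\frac{\|\mathbf x-\boldsymbol\theta\|^2}{2h},$$
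by (3) and because the second term in braces is nonnegative. Also $l(\mathbf x)-l(\boldsymbol\theta)\le(1+A/h_0)\,d\,\|\mathbf x-\boldsymbol\theta\|_\infty$.

For large $M$, some cube of side $1/s$ in $\boldsymbol\Theta$ contains $\mathbf x$. Its $G_0$-mass is at least $(bs)^{-d}$. Hence, for fixed $u>0$ and large $M$,
$$G_0(\|\boldsymbol\theta-\mathbf x\|^2>u^2d\mid\mathbf Y_S)\le\exp\Big[d\Big\{-\frac{su^2}{2h}+1+\frac A{h_0}+\log(bs)\Big\}\Big]\le e^{-2Bd}.$$
Since $\Lambda$ is Lipschitz on $[h_0,h]$, we can fix $u$ so that $\|\boldsymbol\theta-\mathbf x\|^2\le u^2d$ implies $\Lambda_d(\boldsymbol\theta)\le\Lambda_d(\mathbf x)+\zeta/4$.

*Conclusion.* The three steps give $G_n^{\mathrm Q}(\Lambda_d>r_n+3\zeta/4)\le2e^{-2Bd}$ with probability at least $1-2e^{-2d}\ge1-e^{-d}$. By (A.5), conditioning on any $\mathbf y$ with $|\mathbf y|\le Ad$ multiplies this mass by at most $e^{Bd}$. Thus
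$$\int\Lambda\,d\nu_{G_n^{\mathrm Q}}\le r_n+3\zeta/4+(2e^{-Bd}+e^{-2d})\max_{[h_0,h]}\Lambda,$$
which proves (A.4) for large $d$. ∎

## Appendix B. Proofs: subexponential sample sizes

Let $\mathbf Y_0\sim p^*$ be an additional independent observation. In the Bayesian model, $\hat{\boldsymbol\theta}_{G_n^{\mathrm B}}(\mathbf Y_0)$ is the posterior mean of $\boldsymbol\theta_0$ given $\mathbf Y_{0:n}$.

We use the partition representation of the Dirichlet process mixture (Lo, 1984). Under $\mathrm{DP}(1,H)$, the ties among $\boldsymbol\theta_0,\dots,\boldsymbol\theta_n$ form a partition with probability $\prod_S(|S|-1)!/(n+1)!$, where $S$ ranges over its blocks. Given the partition, the blocks receive independent values from $H$.

### B.1 Proof of Proposition 3.1

Part b) follows from Proposition 2.4b, applied with $\rho=1$ and $\delta/3$ in place of $\delta$, together with $D\le h^2$.

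For a), put
$$R_S=\frac{\int\prod_{i\in S}q_{\boldsymbol\theta}(\mathbf Y_i)\,G^*(d\boldsymbol\theta)}{\prod_{i\in S}p^*(\mathbf Y_i)}.$$
We claim that there is $a\in(0,1)$ such that, for every nonempty $S$,
$$\mathbb E\sqrt{R_S}\le a^{d(|S|-1)}.\tag{B.1}$$

By independence of the coordinates, it suffices to take $d=1$. For $0<u<1$, let $\phi(y,y')$ equal $1+2u$ at $(0,2)$, $1-u$ at $(1,1)$, and $1$ elsewhere. Its mean under every $q_\theta\otimes q_\theta$ is one. Cauchy–Schwarz gives $2p_F(0)p_F(2)>p_F(1)^2$, strictly because $F$ is not a point mass. So for small $u$, the mean of $1/\phi$ under $p_F\otimes p_F$ is less than one. Call it $a^4$.

Let $\Phi$ be the product of $\phi$ over $\lfloor|S|/2\rfloor$ disjoint pairs of observations in $S$. Then $\mathbb E(R_S\Phi)=1$, and
$$\mathbb E\sqrt{R_S}\le\{\mathbb E(R_S\Phi)\,\mathbb E\Phi^{-1}\}^{1/2}=a^{2\lfloor|S|/2\rfloor}\le a^{|S|-1}.$$
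This proves (B.1).

Given that $\{0\}$ is a block, the posterior mean of $\boldsymbol\theta_0$ equals the oracle rule. Hence the expected regret of $G_n^{\mathrm B}$ is at most $h^2d\,\mathbb E\pi_0$, where $\pi_0$ is the posterior probability that $\{0\}$ is not a block. Splitting a block $S$ into singletons shows that the posterior probability that $S$ is a block is at most $(|S|-1)!\,R_S$. Using $\min(1,\sum x_S)\le\sum\sqrt{x_S}$ and (B.1),
$$\mathbb E\pi_0\le\sum_{j=1}^n\binom nj\sqrt{j!}\,a^{dj}\le\sum_{j\ge1}(na^d)^j.$$

For Newton's algorithm, $\alpha_i\le3/4$ gives $1-\alpha_i\ge e^{-2\alpha_i}$. Hence $p_{i-1}^{\mathrm Q}\ge e^{-2t_n}p^*$ for $i\le n$. The component $S=\emptyset$ of (A.6) is $G^*$. Given $\mathbf Y_0$, the posterior odds of a component $S$ against it are at most $(3e^{2t_n})^{|S|}R_{S\cup\{0\}}$. The same argument then bounds the expected regret of $G_n^{\mathrm Q}$ by
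$$h^2d\sum_{j\ge1}(2ne^{t_n}a^d)^j.$$
Both claims follow with $c=\frac14\log(1/a)$. ∎

### B.2 Proof of Proposition 3.2

*Construction.* Let $F$ be uniform on $[\lambda,3\lambda]$, where $\lambda\ge1$. Thus $\mu=2\lambda$, and we set $h_0=\lambda$. For independent $Y_i\sim p_F$ and a distribution $P$ with compact support in $(0,\infty)$, define
$$L_s(\theta)=\sum_{i=1}^s\log\frac{q_\theta(Y_i)}{q_\mu(Y_i)}=\log(\theta/\mu)\sum_{i=1}^s(Y_i-\mu)-s\kappa(\mu,\theta),$$
$$\psi_s(P)=\mathbb E\log\int e^{L_s}dP,\qquad U_s(\theta)=L_s(\theta)+\frac s2\kappa(\mu,\theta).$$
We choose $\lambda$, $h$ and $H_1$ so that, for some $\beta\in(0,1/2]$,
$$\psi_2(H_1)-\psi_1(H_1)\ge2M+2,\tag{B.2}$$
$$\mathbb E\Big(\int e^{U_s}dH_1\Big)^\beta\le1\quad\text{for all }s\ge1.\tag{B.3}$$

*Choice of $\lambda$.* Let $u=1/48$, and let $P_0$ put mass $1/2$ at each of $\mu e^{\pm u}$. We have $\kappa(\mu,\mu e^{\pm u})\le\mu u^2$. Comparing each count with its Poisson mean gives
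$$\mathbb E|Y_1-\mu|\le\lambda/2+\sqrt{2\lambda},\qquad\mathbb E|Y_1+Y_2-2\mu|\ge2\lambda/3.$$
Therefore
$$\psi_2(P_0)-\psi_1(P_0)\ge\frac{u\lambda}6-4\lambda u^2-u\sqrt{2\lambda}-\log2=\frac\lambda{576}-u\sqrt{2\lambda}-\log2.$$
Fix $\lambda$ so that this is at least $2M+4$.

*Choice of $\beta$.* Put $g(v)=e^v-1-v$. Comparing behavior at $0$ and $\pm\infty$ shows that $\chi\le C_\lambda g$ on $\mathbb R$. For $v\ge-\log2$ and $0<\beta\le1/2$, we have $g(2\beta v)\le8\beta^2g(v)$. Fix $\beta$ with $8C_\lambda\beta\le\mu$, so that $\chi(2\beta v)\le\beta\mu g(v)$.

For $\theta\ge h_0$, put $v=\log(\theta/\mu)\ge-\log2$. Then $\kappa(\mu,\theta)=\mu g(v)$, and
$$2\beta U_s(\theta)\le s\{2\beta v(\bar Y-\mu)-\chi(2\beta v)\}\le s\Lambda(\bar Y).$$
Lemma A.2 gives $\mathbb E\sup_{\theta\ge h_0}e^{\beta U_s(\theta)}\le3$. Fix $\epsilon\in(0,1)$ with $3\epsilon^\beta\le1/2$.

*Choice of $h$ and $H_1$.* Since $\beta<1$, for all large $h$ and all $s\ge1$,
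$$\mathbb E\sup_{h-1\le\theta\le h}e^{\beta U_s(\theta)}\le\exp\big[s\{3\lambda(h/\mu)^\beta-\tfrac\beta2\kappa(\mu,h-1)\}\big]\le\tfrac12.$$
Let $Q_h$ have a continuous density that vanishes outside $[h-1,h]$. By subadditivity of $x\mapsto x^\beta$, the measure $H_1=\epsilon P+(1-\epsilon)Q_h$ satisfies (B.3) for every $P$ on $[h_0,h]$.

First take $P=P_0$. Then $\psi_2(H_1)\ge\log\epsilon+\psi_2(P_0)$. As $h\to\infty$, $\psi_1(H_1)\to\log\epsilon+\psi_1(P_0)$ by dominated convergence, since $\sup_\theta L_1(\theta)\le\kappa(Y_1,\mu)$. Fix a large $h$ such that $\psi_2(H_1)-\psi_1(H_1)\ge2M+3$.

By (A.1), $\psi_1$ and $\psi_2$ are weakly continuous on the distributions on $[h_0,h]$. Replace $P_0$ by a sufficiently close $P$ with a continuous positive density. This gives (B.2).

*Proof of a).* Put $m=n+1$ and $\mathcal K=\sum_{i=0}^n\sum_\ell\kappa(\mu,\theta_{i,\ell})$. Let $\pi$ be the prior law of $\boldsymbol\theta_{0:n}$, and define
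$$Z_x=\int e^{x\mathcal K}\prod_{i=0}^n\frac{q_{\boldsymbol\theta_i}(\mathbf Y_i)}{q_{\boldsymbol\mu}(\mathbf Y_i)}\,d\pi.$$
By Jensen's inequality, the posterior mean of $\mathcal K$ is at most $2(\log Z_{1/2}-\log Z_0)$.

Expand $Z_{1/2}$ over the at most $m^m$ partitions. Each term is a probability times a product, over blocks and coordinates, of independent variables of the form $\int e^{U_s}dH_1$. By (B.3) and subadditivity, $\mathbb EZ_{1/2}^\beta\le m^m$. Hence $\mathbb E\log Z_{1/2}\le\beta^{-1}m\log m$.

The one-block partition has prior probability $1/m$, so $\mathbb E\log Z_0\ge-\log m+d\,\psi_m(H_1)$. With $V=[\mu,\mu+m^{-1/2}]$, Jensen's inequality and (3) give
$$\psi_m(H_1)\ge\log H_1(V)-m\sup_{\theta\in V}\kappa(\mu,\theta)\ge-C\log m.$$

The expected posterior mean of $\mathcal K$ is thus at most $C(m+d)\log m$. By exchangeability, each index $i$ contributes equally. By (3) and Jensen's inequality,
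$$d\,\mathbb ED(G_n^{\mathrm B})\le\frac{2h}m\,C(m+d)\log m,$$
which proves a).

*Proof of b).* By (2) and the conditions on the learning rate,
$$G_n^{\mathrm Q}\ge\alpha_1\prod_{i=2}^n(1-\alpha_i)\,G_0(\cdot\mid\mathbf Y_1)\ge e^{-(2M+1)d}\,G_0(\cdot\mid\mathbf Y_1).$$
With (B.2), this gives
$$\mathbb E\log\frac{p_n^{\mathrm Q}(\mathbf Y_0)}{q_{\boldsymbol\mu}(\mathbf Y_0)}\ge d\{\psi_2(H_1)-\psi_1(H_1)-2M-1\}\ge d.$$

For any $G$, the inequalities $\mathrm{KL}(G(\cdot\mid\mathbf y),G)\ge0$ and $\log x\le x-1$ imply
$$\log\frac{p_G(\mathbf y)}{q_{\boldsymbol\mu}(\mathbf y)}\le\int\log\frac{q_{\boldsymbol\theta}(\mathbf y)}{q_{\boldsymbol\mu}(\mathbf y)}\,G(d\boldsymbol\theta\mid\mathbf y)\le\frac1\mu\big\langle\mathbf y-\boldsymbol\mu,\ \hat{\boldsymbol\theta}_G(\mathbf y)-\boldsymbol\mu\big\rangle.$$
Take $G=G_n^{\mathrm Q}$ and $\mathbf y=\mathbf Y_0$, and apply Cauchy–Schwarz to the expectation. Since $\lambda\ge1$,
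$$\mathbb ED(G_n^{\mathrm Q})\ge\frac{\mu^2}{\mathrm{Var}\,Y_1}=\frac{4\lambda^2}{2\lambda+\lambda^2/3}\ge1.\qquad∎$$
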